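# Clustering and Hidden-Structure Estimation in High Dimensions via Diffusion along Density-Derivative-Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct estimation of the log-density gradient was proposed as a way to find clusters and low-dimensional structures in high-dimensional data. The estimator is trained and validated under a mean squared loss, whereas its guarantees rely on uniform accuracy in a fixed dimension. We ask what the mean squared loss alone implies. Hill-climbing can return a random clustering even when the loss is exponentially small in the dimension $D$. Nevertheless, a small loss suffices if the estimate is used differently. Suppose that each observation is a signal plus noise, with effectively $K$ possible signals. The noise law is unknown, may depend on the signal, and need only satisfy a Poincaré inequality. We prove that one step of mean shift with a Langevin kernel recovers the signal to within $O(\log K\sqrt{\log D})$, although the noise can have norm $\sqrt D$. A loss of order $1/(\log K\log D)$ is enough, and the cost is polynomial in $D$ and $\log K$. As consequences, we recover clusters of arbitrary shape, their number, and the hidden set of signals. For mixtures with separated means, the separation we need is optimal up to a constant when $\log D\le K\le D$.

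## 1 Introduction

Modes and ridges of a density serve as surrogates for what lies beneath the noise in data. Mean shift moves observations to modes in order to cluster them (Fukunaga and Hostetler, 1975). Its subspace constrained version moves them to ridges, which approximate a hidden manifold (Ozertem and Erdogmus, 2011; Genovese et al., 2014). Both start from a kernel density estimate and deteriorate as the dimension grows.

Sasaki et al. (2018) removed the density estimate. Their *least-squares density-derivative-ratios* (LSDDR) fit ratios such as $g=\nabla p/p$ under the squared loss $J$, which at first order is the score matching loss (Hyvärinen, 2005). Their experiments suggest a large advantage in higher dimensions. Their theory, however, uses a range-space assumption to obtain uniform convergence with $D$ fixed. Stability results for modal clusters also require uniform accuracy (Chen et al., 2017). This leaves a basic question open: *does a small value of $J$ reveal the clusters and the hidden structure when $D$ is large?* Recent experiments report that gradient accuracy and recovery of basins come apart as $D$ increases (arXiv:2612.26906).

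We first show that the answer is no for hill-climbing. Its paths enter regions that carry almost no probability, and $J$ does not constrain the estimate there.

Our main result is that the answer is yes for another method, which we call *diffusion mean shift* (DMS). It runs short Langevin chains from an observation and takes a robust mean of their endpoints. The chains forget the noise exponentially fast, while the signal can only move diffusively. The estimated field need not be a gradient, or even continuous.

For Gaussian noise of known covariance, Tweedie's formula already converts $g$ into a denoiser (Efron, 2011). Analogues exist for other known noise mechanisms (Raphan and Simoncelli, 2011), and hidden graphs have been recovered from Gaussian-smoothed scores with small average error (arXiv:2612.34206). Our noise is unknown, may depend on the signal, and need not be log-concave.

Langevin dynamics with an estimated $g$ is known to *sample* a mixture when started from data (Koehler and Vuong, 2023; Koehler et al., 2024), though other starting points can fail (Cao et al., 2026). We borrow from Koehler et al. their perturbation argument and the observation that a mixture has few small eigenvalues. Those results concern the whole distribution. Ours concerns the component behind one observation, even when the components overlap or form a continuum.

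Diffusing the coordinate functions is a known denoising heuristic on neighborhood graphs (Hein and Maier, 2006; Singer et al., 2009), and Bonis and Oudot (2018) added noise to mode-seeking. To our knowledge, no earlier result recovers signals from $g$ under unknown noise with an error polylogarithmic in both $K$ and $D$.

Section 2 introduces DMS and states the main theorem. Sections 3 and 4 apply it to clustering and to hidden-structure estimation, and Section 5 concludes. The main proofs are in the appendices.

## 2 Signal Recovery from Density-Derivative-Ratios

### 2.1 Problem Formulation

A latent variable $\theta$ is drawn from a distribution $\mu$, and $x\in\mathbb R^D$ is then drawn from a density $p_\theta$. The *signal* and the *noise* are
$$
s_\theta:=\mathbb E[x\mid\theta],\qquad \varepsilon:=x-s_\theta .
$$
Let $p:=\int p_\theta\,d\mu(\theta)$ and $g:=\nabla p/p$. Neither $\mu$ nor any $p_\theta$ is known.

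We are given a measurable vector field $\widehat g$, obtained independently of $(\theta,x)$, with loss
$$
J:=\int\|\widehat g(x)-g(x)\|^2p(x)\,dx .
$$
This is the sum of the $D$ first-order LSDDR losses. The goal is to estimate $s_\theta$ from the single observation $x$ and evaluations of $\widehat g$.

### 2.2 Diffusion Mean Shift

Mean shift replaces $x$ by a kernel-weighted average of the data distribution. DMS takes as its kernel the time-$T$ transition law of
$$
dX_t=g(X_t)\,dt+\sqrt2\,dW_t. \tag{1}
$$
Given $T$, a step size $h$ and an integer $L$, it proceeds as follows.

1. Run $L$ independent copies of
$$
z^0=x,\qquad z^{\tau+1}=z^\tau+h\,\widehat g(z^\tau)+\sqrt{2h}\,\xi^\tau,\qquad \xi^\tau\sim N(0,I_D),
$$
for $T/h$ steps.
2. Output a robust mean $\widehat s(x)$ of the $L$ endpoints.

A few chains may escape through regions where $\widehat g$ is poor, so an ordinary mean is unsuitable. Step 2 uses the following known result.

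**Lemma 1 (Depersin and Lecué, 2022).** *There are absolute constants $c_0\in(0,1/2]$ and $C_0$, and a polynomial-time algorithm, with the following property. Suppose it receives $L\ge C_0(D+\log(1/\delta))$ independent draws from $(1-\eta)\nu+\eta\nu'$, where $\eta\le c_0$, $\nu'$ is arbitrary and $\mathrm{Cov}(\nu)\preceq v^2I_D$. Then, with probability at least $1-\delta$, its output is within $C_0v$ of the mean of $\nu$. The algorithm does not use $v$ or $\eta$.*

### 2.3 Theoretical Analysis of DMS

#### 2.3.1 Preliminaries and Notations

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Let $\ell_\theta:=p_\theta/p$. We choose the unit of length to be the noise level and assume the following.

- **(A)** Every $p_\theta$ satisfies the Poincaré inequality $\mathrm{Var}_{p_\theta}(f)\le\int\|\nabla f\|^2p_\theta$.
- **(B)** $\mathbb E[\ell_\theta(x)]\le K$.
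- **(C)** $p$ is positive and $C^2$, and $\int(\|g\|^2+\|\nabla g\|_F^2)\,p\le B^2$.

We obtain sharper bounds when (A) is strengthened to:

- **(A′)** Every $p_\theta$ satisfies the log-Sobolev inequality $\mathrm{Ent}_{p_\theta}(f^2)\le2\int\|\nabla f\|^2p_\theta$.

Assumption (A) allows exponential tails and dependent coordinates. It holds for every log-concave law with covariance at most $cI_D/\log(2D)$ (Klartag, 2023). In (B), $K$ is an effective number of components. For a mixture of $K$ components with arbitrary weights $w_i$, we have $\mathbb E[\ell_\theta(x)]=\sum_i\int(w_ip_i/p)\,p_i\le K$.

Assumption (C) can always be arranged by replacing $x$ with $(x+z)/\sqrt2$, where $z\sim N(0,I_D)$, before estimating $g$. This preserves (A) and (A′), and it preserves (B) by data processing. For $x+z$, the log-density gradient is $-\mathbb E[z\mid x+z]$ and its derivative is $\mathrm{Cov}(z\mid x+z)-I_D$. Hence (C) holds with $B\le CD$.

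Fix $\delta\in(0,1/8]$ and put $q:=\log(K/\delta)$. Define
$$
\begin{aligned}
\sigma(q)&:=q, & T&:=\lceil 2q\log(2D)\rceil &&\text{under (A)},\\
\sigma(q)&:=\sqrt q, & T&:=1+\lceil\log((B+D)/\delta)\rceil &&\text{under (A′)}.
\end{aligned}
$$
DMS is run with this $T$, with $h=1/\lceil TB^2/\delta\rceil$, and with $L=\lceil C_0(D+\log(1/\delta))\rceil$. It makes $LT/h$ evaluations of $\widehat g$, which is polynomial in $D$, $B$, $1/\delta$ and $\log K$.

#### 2.3.2 The Error Bound of DMS

**Theorem 2.** *Suppose that (B), (C), and either (A) or (A′) hold. Then, for every measurable $\widehat g$,*
$$
\mathbb P\Big(\|\widehat s(x)-s_\theta\|>C\sqrt{Tq}\Big)\le C(\delta+TJ).
$$
*The radius $\sqrt{Tq}$ has order*
$$
\log\frac K\delta\,\sqrt{\log(2D)}\quad\text{under (A)},\qquad\quad
\sqrt{\log\frac K\delta\,\log\frac{B+D}\delta}\quad\text{under (A′)}.
$$

Appendix A contains the proof. For comparison, the error of $x$ itself can be of order $\sqrt D$. Projecting onto the span of $K\le D$ signals can leave an error of order $\sqrt K$.

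The dependence on $K$ cannot be improved in the range $K\le D$.

**Proposition 3.** *Let $16\le K\le D$. Under either (A) or (A′), there is a mixture of $K$ components whose signals are at mutual distance $\Delta\ge c\,\sigma(\log K)$, and for which every estimator has error at least $\Delta/2$ with probability at least $1/2$. This holds even if the estimator knows the entire model.*

The proof is in Appendix B.

**Remark.** Let $\Psi:\mathbb R^D\to\mathbb R^{D'}$ be $C^2$ and $1$-Lipschitz, and apply $\Psi$ to the endpoints before Step 2. Under (A), Theorem 2 then holds for the target $\mathbb E[\Psi(x)\mid\theta]$, with $D'$ in place of $D$. The only change in the proof is that (3) below is obtained from Itô's formula for $\langle u,\Psi\rangle$. Components with equal means can thus be distinguished through other features.

### 2.4 Implementation with LSDDR

Since only $J$ matters, LSDDR can be used without a range-space assumption, and $g$ need not belong to its model. Let $k$ be a smooth kernel with reproducing kernel Hilbert space $\mathcal H$, such that $k$ and $\partial_j\partial_j'k$ are at most one on the diagonal. Suppose that some $r\in\mathcal H^D$ has loss at most $\epsilon$ and satisfies $\sum_j\|r_j\|_{\mathcal H}^2\le A^2$.

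Take the regularization parameter $\lambda=\epsilon/A^2$. The regularized population minimizer $r^\lambda$ then has loss at most $2\epsilon$ and squared norm at most $2A^2$. In the notation of Sasaki et al. (2018, Appendix A),
$$
\widehat g_j-r_j^\lambda=(\widehat C+\lambda I)^{-1}\big(\widehat\xi_j-\widehat Cr_j^\lambda-\lambda r_j^\lambda\big).
$$
With $n$ training samples, the last factor is an average of $n$ independent centered terms, each with second moment at most $2(1+\|r_j^\lambda\|_{\mathcal H}^2)$. Consequently,
$$
\mathbb E J\le4\epsilon+\frac{4(D+2A^2)A^4}{n\epsilon^2}.
$$
The bound in Theorem 2 is linear in $J$, so it can be averaged over the training sample. Sample splitting provides the required independence.

## 3 Application to Clustering

### 3.1 Problem Formulation for Clustering

Let $S$ be the set of all signals, divided into clusters $S_1,\dots,S_m$ with $m$ unknown. Given independent observations $x_1,\dots,x_n$, we wish to group them according to the clusters that contain their signals.

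### 3.2 Brief Review of Mode-Seeking Clustering

Mode-seeking groups the points whose ascent paths have the same limit. In continuous time these paths solve $\dot z=\widehat g(z)$. For Gaussian mixtures, Azizyan et al. (2015) proved guarantees under a separation of order $\sqrt D$, using uniform error bounds. A bound on $J$ cannot play the same role.

**Theorem 4.** *Let $D$ be sufficiently large, $a=\sqrt D/10$, and $p=\frac12N(ae_1,I_D)+\frac12N(-ae_1,I_D)$. There is a smooth gradient field $\widehat g$ with $J\le e^{-cD}$ and a number $v_*>0$ such that, with probability at least $1-e^{-cD}$, the ascent path from $x\sim p$ converges to $\mathrm{sign}(x^{(2)})\,v_*e_2$.*

The proof is in Appendix C. The label $\mathrm{sign}(x^{(2)})$ is independent of the true one. Since $\widehat g$ is a gradient, checking that the path climbs monotonically does not detect the failure.

### 3.3 Clustering by DMS

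#### 3.3.1 Separated Means

**Theorem 5.** *Under the assumptions of Theorem 2, suppose that distinct signals are at distance at least $\Delta\ge C\sigma(q+\log T)$. Then*
$$
\mathbb P\big(\|\widehat s(x)-s_\theta\|>\Delta/5\big)\le C(\delta+TJ).
$$
*Hence the test $\|\widehat s(x_1)-\widehat s(x_2)\|\le\Delta/2$ decides whether two observations share a signal, with error probability at most $C(\delta+TJ)$.*

The proof is in Appendix D. No lower bound on the mixing weights is needed. For fixed $\delta$, $B$ polynomial in $D$, and $K\ge\log D$, the required separation is $O(\log K)$ under (A) and $O(\sqrt{\log K})$ under (A′). By Proposition 3, both orders are optimal for identifying the signal when $K\le D$.

**Remark.** From samples alone, Kothari et al. (2018) cluster Poincaré mixtures in polynomial time at separation $K^\gamma$ for fixed $\gamma>0$. At logarithmic separation they need quasi-polynomial time. Li and Liu (2022) reach $(\log K)^{1+\gamma}$ in polynomial time for translates of one Poincaré law that can be sampled. These algorithms do not require $\widehat g$. Theorem 5 shows that, once $\widehat g$ is available, the optimal separation is attainable in polynomial time with unrelated and unknown components.

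#### 3.3.2 Clusters of Arbitrary Shape

Write $R:=C\sqrt{Tq}$ and $\beta:=C(\delta+TJ)$ for the radius and the failure bound in Theorem 2. We add two assumptions.

- **(D)** For some $w\ge8\beta$, we have $\mathbb P(\|s_\theta-s\|\le R)\ge w$ for every $s\in S$.
- **(E)** Different clusters are at distance at least $30R$. Any two points of one cluster are joined by a finite chain in that cluster with steps of length at most $R$.

We apply a rule in the style of DBSCAN (Ester et al., 1996) to the points $\widehat s_i:=\widehat s(x_i)$. Two points are *neighbors* if their distance is at most $9R$. A point is a *core point* if it has at least $nw/4$ neighbors, counting itself. The estimated clusters are the connected components of the neighbor graph on the core points.

**Theorem 6.** *Suppose that (D), (E) and the assumptions of Theorem 2 hold. With probability at least $1-(2/w)e^{-nw/24}$, there are exactly $m$ estimated clusters, and every observation with $\|\widehat s_i-s_{\theta_i}\|\le R$ is correctly labeled. The expected fraction of the remaining observations is at most $\beta$.*

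The proof is in Appendix E.

## 4 Application to Hidden-Structure Estimation

### 4.1 Problem Formulation for Hidden-Structure Estimation

A density ridge approximates the signal set $S$ when the noise is small and Gaussian (Genovese et al., 2014). With general noise it can be far from $S$. Already for one component with independent skewed coordinates, the mode can be at distance of order $\sqrt D$ from the mean. We therefore estimate $S$ itself under the Hausdorff distance.

Assumption (B) covers continuous signal sets. Suppose that $S$ is partitioned into $K_0$ cells of diameter at most one, and that the noise law depends on the signal only through its cell. Add $z\sim N(0,I_D)$ to the data. For $\theta,\theta'$ in the same cell, data processing gives
$$
\int p_\theta^2/p_{\theta'}\le e^{\|s_\theta-s_{\theta'}\|^2}\le e.
$$
Bounding $p$ below by the contribution of one cell and applying Jensen's inequality yields
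$$
\mathbb E[\ell_\theta(x)]\le\sum_{\text{cells}}\ \sup_{\theta,\theta'\in\text{cell}}\int \frac{p_\theta^2}{p_{\theta'}}\le eK_0 .
$$
Thus $\log K$ is essentially the metric entropy of $S$ at the noise scale. If $S$ is a $\Lambda$-Lipschitz image of the $d$-dimensional unit ball, then $\log K=O(d\log(2+\Lambda))$. No condition on curvature or self-intersection is involved.

### 4.2 The Error Bound to the Hidden Set

Let $\widehat S$ be the set of core points from Section 3.3.2.

**Theorem 7.** *Suppose that (D) and the assumptions of Theorem 2 hold. With probability at least $1-(2/w)e^{-nw/24}$,*
$$
\mathrm{Haus}(\widehat S,S)\le10R .
$$

Appendix E also proves this theorem. When $B$ is polynomial in $D$, the ambient dimension enters $R$ only through $\sqrt{\log D}$.

## 5 Conclusion

A small first-order LSDDR loss does not justify hill-climbing in high dimensions. It does suffice to recover signals, clusters and hidden sets under unknown, signal-dependent noise, with only logarithmic dependence on the dimension in both the error and the required loss.

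The result is a reduction. It does not assert that a small loss can be reached efficiently for every density, and Section 2.4 gives only a sufficient condition. We do not know whether the factor $\sqrt{\log D}$ in Theorem 2 is necessary. We have not optimized the running time or evaluated DMS numerically.

## Appendix A. Proof of Theorem 2

Let $(X_t)$ be the stationary solution of (1), with semigroup $P_t$. We use three standard facts.

- **(F1)** The process is nonexplosive and reversible. Its Dirichlet form on $L^2(p)$ is $\mathcal E(f)=\int\|\nabla f\|^2p$, with core $C_c^\infty$. Moreover, $\mathbb E(f(X_t)-f(X_0))^2\le2t\,\mathcal E(f)$ (Bakry et al., 2014).
- **(F2)** For a unit vector $u$, (A) gives $\mathbb P(\langle u,\varepsilon\rangle>b\mid\theta)\le3e^{-b}$ (Bobkov and Ledoux, 1997). Under (A′), $\mathbb E[e^{\lambda\langle u,\varepsilon\rangle}\mid\theta]\le e^{\lambda^2/2}$ for all real $\lambda$ (Bakry et al., 2014).
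- **(F3)** For an adapted drift $b_r$, the law of $W+\int_0^\cdot b_r\,dr$ on $[0,t]$ has relative entropy at most $\frac12\mathbb E\int_0^t\|b_r\|^2dr$ with respect to Wiener measure (Lehec, 2013, Proposition 1).

Given the path, draw $\theta_t$ from the posterior $\ell_\theta(X_t)\,\mu(d\theta)$, independently for $t=0,1,\dots,T$. Put $\varepsilon_t:=X_t-s_{\theta_t}$. Each pair $(\theta_t,X_t)$ has the law of $(\theta,x)$, and we identify $(\theta_0,X_0)$ with $(\theta,x)$.

### A.1 The Signal Moves Slowly

**Lemma 8.** *For every $t\in\{1,\dots,T\}$ and $\delta'\in(0,1/8]$, with $q':=\log(K/\delta')$,*
$$
\mathbb P\Big(\|s_{\theta_t}-s_{\theta_0}\|>\sqrt{12tq'}+4\sigma(q')\Big)\le9\delta' .
$$

**Proof.** Let $U$ be the unit vector along $s_{\theta_t}-s_{\theta_0}$, or $e_1$ if this difference vanishes. Then
$$
\|s_{\theta_t}-s_{\theta_0}\|=\langle U,X_t-X_0\rangle+\langle U,\varepsilon_0\rangle-\langle U,\varepsilon_t\rangle. \tag{2}
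$$

We first treat a fixed unit vector $u$, by the forward–backward argument of Lyons and Zheng (1988). By reversibility, the reversed path solves (1) with another Brownian motion $\widetilde W$. The two drift integrals are equal, so subtraction gives $X_t-X_0=(W_t-\widetilde W_t)/\sqrt2$. The Cauchy–Schwarz inequality yields $\mathbb E e^{\lambda\langle u,X_t-X_0\rangle}\le e^{\lambda^2t}$, and therefore
$$
\mathbb P(\langle u,X_t-X_0\rangle>b)\le e^{-b^2/(4t)}. \tag{3}
$$

The direction $U$ depends on the path only through two labels. We remove this dependence by a change of measure, in the spirit of Russo and Zou (2016). Let $E$ be the event that $\ell_{\theta_0}(X_0)$ and $\ell_{\theta_t}(X_t)$ are both at most $e^{q'}$. By (B) and Markov's inequality, $\mathbb P(E^c)\le2\delta'$.

On $E$, the joint law of the two labels and the path is at most $e^{2q'}$ times the law under which all three are independent. Hence (3) gives
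$$
\mathbb P\big(E,\ \langle U,X_t-X_0\rangle>\sqrt{12tq'}\big)\le e^{2q'-3q'}\le\delta' .
$$

Replacing only $\theta_t$ by an independent draw from $\mu$ costs a factor $e^{q'}$ on $E$. After this replacement, $X_0$ has law $p_{\theta_0}$ given both labels. Under either (A) or (A′), (F2) then gives
$$
\mathbb P\big(E,\ \langle U,\varepsilon_0\rangle>2\sigma(q')\big)\le e^{q'}\cdot3e^{-2q'}\le3\delta' .
$$
The last term of (2) is handled in the same way, by replacing only $\theta_0$. The four probabilities sum to at most $9\delta'$. ∎

### A.2 The Noise Is Forgotten

Define
$$
M(x)^2:=\sup_{\|u\|=1}\mathbb E\big[\langle u,\varepsilon_T\rangle^2\mid X_0=x\big].
$$

**Lemma 9.** $\mathbb P(M(X_0)>C\sigma(q))\le2\delta$.

**Proof under (A).** Let $\Pi$ be the spectral projection of the negative generator onto $[0,1/2]$. Averaging (A) over $\theta$ gives
$$
\|f\|_{L^2(p)}^2\le\mathcal E(f)+\int\langle f,\ell_\theta\rangle_{L^2(p)}^2\,d\mu(\theta),
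$$
first for $f\in C_c^\infty$ and then on the whole form domain. For a unit vector $f$ in the range of $\Pi$, the last integral is thus at least $1/2$. By Bessel's inequality, its sum over any orthonormal family is at most $\int\|\ell_\theta\|_{L^2(p)}^2d\mu\le K$. Hence $\Pi$ has rank at most $2K$.

Let $\{\phi_j\}$ be an orthonormal eigenbasis of the range of $\Pi$, and set $\Phi:=(\sum_j\phi_j^2)^{1/2}$. Then $\|\Phi\|_{L^2(p)}^2\le2K$.

Since $q>2$, there is an even integer $k\in[q,2q]$. Define
$$
F(y):=\mathbb E[\varepsilon^{\otimes k}\mid x=y],\qquad f_u:=\langle u^{\otimes k},F\rangle,\qquad A_k:=\sqrt6\,(2k)^k .
$$
By (F2), $\mathbb E\langle u,\varepsilon\rangle^{2k}\le6\,(2k)!\le A_k^2$ for every unit vector $u$. Applying this to the coordinate vectors gives $\mathbb E\|\varepsilon\|^{2k}\le D^kA_k^2$. With the Euclidean norm on tensors, we obtain
$$
\|f_u\|_{L^2(p)}\le A_k,\qquad \|F\|_{L^2(p)}\le D^{k/2}A_k .
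$$

Now split $P_Tf_u=P_T\Pi f_u+\langle u^{\otimes k},P_T(I-\Pi)F\rangle$. By the Cauchy–Schwarz inequality, the first term is pointwise at most $\|f_u\|_{L^2(p)}\Phi$. The functions $f_u$ span a finite-dimensional space, so these relations hold for all $u$ outside a single null set. Jensen's inequality then gives
$$
M^k\le\sup_{\|u\|=1}P_Tf_u\le A_k\Phi+\|P_T(I-\Pi)F\| .
$$
The last term has $L^2(p)$ norm at most $e^{-T/2}D^{k/2}A_k\le A_k$, because $T\ge k\log D$. Therefore $\|M^k\|_{L^2(p)}\le3A_k\sqrt K$.

By Markov's inequality, $M(X_0)^k\le3A_ke^{q/2}$ with probability at least $1-\delta$. Taking $k$-th roots gives $M(X_0)\le Cq$. ∎

**Proof under (A′).** Fix $x$, and let $f_t$ be the density of $P_t(x,\cdot)$ with respect to $p$. Put
$$
\psi_t(x):=\mathrm{Ent}_p(f_t),\qquad
\kappa_t(x):=\mathrm{Ent}_\mu\Big(\theta\mapsto\int f_t\,p_\theta\Big).
$$
The chain rule for entropy and (A′) give $\psi_t\le2\mathcal E(\sqrt{f_t})+\kappa_t$. Since $\frac d{dt}\psi_t=-4\mathcal E(\sqrt{f_t})$, Grönwall's inequality yields
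$$
\psi_T\le e^{-2(T-1)}\psi_1+\int_1^T2e^{-2(T-t)}\kappa_t\,dt. \tag{4}
$$
To justify the differentiation, first replace $f_1$ by its normalized truncation to $[1/N,N]$. Then let $N\to\infty$, using lower semicontinuity on the left of (4) and dominated convergence on the right. The latter applies whenever $\psi_1<\infty$, which we verify below for almost every $x$.

We have $\int f_tp_\theta=P_t\ell_\theta(x)$, so Jensen's inequality gives $e^{\kappa_t(x)}\le\int(P_t\ell_\theta(x))^2d\mu$. Because $P_t$ contracts $L^2(p)$, it follows that $\mathbb Ee^{\kappa_t(X_0)}\le K$. The weights in (4) have total mass at most one, and $K\ge1$. By Jensen's and Markov's inequalities, the integral in (4) exceeds $q$ with probability at most $\delta$.

To bound $\psi_1$, compare $P_1(x,\cdot)$ with $N(x,2I_D)$, whose density is at most $(4\pi)^{-D/2}$. By (F3),
$$
\mathbb E\psi_1(X_0)\le\frac{B^2}4-\frac D2\log(4\pi)-\mathbb E\log p(x).
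$$
Each $p_\theta$ has covariance at most $I_D$, so
$$
-\mathbb E\log p(x)=-\mathbb E\log p_\theta(x)+\mathbb E\log\ell_\theta(x)\le\frac D2\log(2\pi e)+\log K .
$$
Thus $\mathbb E\psi_1(X_0)\le(B^2+D)\,q$. By the choice of $T$, the first term in (4) also exceeds $q$ with probability at most $\delta$. Hence $\psi_T(X_0)\le2q$ with probability at least $1-2\delta$.

Finally, the law of $(\theta_T,X_T)$ given $X_0=x$ has relative entropy $\psi_T(x)$ with respect to its unconditional law. By (F2), $\mathbb Ee^{\langle u,\varepsilon\rangle^2/4}\le\sqrt2$. The variational formula for entropy now gives $M(x)^2\le4\psi_T(x)+2\log2$. ∎

### A.3 Replacing the Gradient by Its Estimate

Let $Q(x,\cdot)$ be the law of one endpoint in Step 1 of DMS.

**Lemma 10.** $\mathbb E\,\mathrm{KL}\big(P_T(X_0,\cdot)\,\|\,Q(X_0,\cdot)\big)\le(TJ+\delta)/2$.

**Proof.** By stationarity and (F1),
$$
\mathbb E\|g(X_r)-\widehat g(X_0)\|^2\le2J+2\,\mathbb E\|g(X_r)-g(X_0)\|^2\le2J+4rB^2 .
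$$
By (F3), the expected relative entropy of $P_h(X_0,\cdot)$ with respect to $N(X_0+h\widehat g(X_0),2hI_D)$ is at most
$$
\frac14\int_0^h(2J+4rB^2)\,dr=\frac h2(J+hB^2).
$$
Apply the chain rule over the $T/h$ steps, using stationarity at each step, and then apply data processing. This gives the bound $T(J+hB^2)/2$, and $ThB^2\le\delta$. ∎

### A.4 Completion of the Proof

**Lemma 11.** *For $\rho\ge0$, let $G:=\{\|s_{\theta_T}-s_{\theta_0}\|\le\rho\}$. Then*
$$
\mathbb P\big(\|\widehat s(x)-s_\theta\|>C(\rho+\sigma(q))\big)\le C\big(\delta+TJ+\mathbb P(G^c)\big).
$$

**Proof.** Call $(\theta_0,X_0)$ regular if
$$
M(X_0)\le C\sigma(q),\qquad
\mathbb P(G^c\mid\theta_0,X_0)\le\frac{c_0}2,\qquad
\mathrm{TV}\big(P_T(X_0,\cdot),Q(X_0,\cdot)\big)\le\frac{c_0}2 .
$$
By Lemmas 9 and 10, together with Markov's and Pinsker's inequalities, regularity fails with probability at most $C(\delta+TJ+\mathbb P(G^c))$.

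Condition on a regular pair. Let $\pi$ be the conditional sub-probability law of $X_T$ on the event $G$. The measure $\pi\wedge Q(X_0,\cdot)$ has mass at least $1-c_0$. Let $\nu$ be its normalization. Then $\nu\le2\pi$, and $Q(X_0,\cdot)=(1-\eta)\nu+\eta\nu'$ for some $\eta\le c_0$ and some law $\nu'$.

We have $X_T-s_{\theta_0}=(s_{\theta_T}-s_{\theta_0})+\varepsilon_T$, and $\varepsilon_T$ is independent of $\theta_0$ given $X_0$. Therefore every unit vector $u$ satisfies
$$
\int\langle u,z-s_{\theta_0}\rangle^2\,d\nu(z)\le4\rho^2+4M(X_0)^2=:v^2 .
$$
So the mean of $\nu$ is within $v$ of $s_{\theta_0}$, and $\mathrm{Cov}(\nu)\preceq v^2I_D$. By Lemma 1, $\|\widehat s(x)-s_\theta\|\le(C_0+1)v$ with conditional probability at least $1-\delta$. ∎

Take $\rho=\sqrt{12Tq}+4\sigma(q)$. Lemma 8 gives $\mathbb P(G^c)\le9\delta$. Since $\sigma(q)\le\sqrt{Tq}$ in both cases, Lemma 11 proves Theorem 2. ∎

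## Appendix B. Proof of Proposition 3

Let $\theta$ be uniform on $\{1,\dots,K\}$, and let $x=ae_\theta+\varepsilon$, where $\varepsilon$ is independent of $\theta$ and has law $p_0$.

For (A′), take $p_0=N(0,I_D)$ and $a^2=(\log K)/2$.

For (A), give $\varepsilon$ independent coordinates with density $\nu(t)=\cosh^{-2}(2t)$, and take $a=(\log K)/16$. The distribution function $H$ of $\nu$ satisfies $\nu=4H(1-H)\ge2\min(H,1-H)$. Cheeger's inequality and tensorization therefore give (A). Also, $\log\nu$ is $4$-Lipschitz.

In both cases $\mathrm{KL}(p_\theta\|p_0)\le(\log K)/4$, which bounds the mutual information between $\theta$ and $x$. By Fano's inequality, any guess of $\theta$ is correct with probability at most $1/4+\log2/\log K\le1/2$. The signals are at mutual distance $\Delta=\sqrt2a$, and an estimate with error below $\Delta/2$ identifies $\theta$. ∎

## Appendix C. Proof of Theorem 4

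Write $x=(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^{D-2}$. Up to a constant, $\log p(x)=-\|x\|^2/2+\log\cosh(au)$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,\sqrt D/4]$, vanishes on $[\sqrt D/2,\infty)$, and satisfies $|\chi'|\le5/\sqrt D$. Let $\widehat g$ be the gradient of
$$
-\frac{\|x\|^2}2+\big(1-\chi(\|y\|)\big)\log\cosh(au)+\chi(\|y\|)\log\cosh(av).
$$
Then
$$
\|\widehat g-g\|\le\Big(2a+\frac{5a(|u|+|v|)}{\sqrt D}\Big)\,\mathbf 1\{\|y\|\le\sqrt D/2\}.
$$
Under $p$, the vector $y$ is standard Gaussian and independent of $(u,v)$, and $\mathbb P(\|y\|\le\sqrt D/2)\le e^{-cD}$. The prefactor has second moment $O(D)$. Hence $J\le e^{-cD}$ for large $D$.

Along an ascent path,
$$
\dot u=-u+(1-\chi)\,a\tanh(au),\qquad \dot v=-v+\chi\,a\tanh(av),
$$
$$
\frac d{dt}\|y\|=-\|y\|+\chi'(\|y\|)\log\frac{\cosh(av)}{\cosh(au)} .
$$
The square $|u|,|v|\le2a$ is invariant, and it contains the initial $(u,v)$ with probability at least $1-e^{-cD}$. On this square, the term containing $\chi'$ has absolute value at most $10a^2/\sqrt D=\sqrt D/10$. So $\|y\|$ falls below $\sqrt D/4$ in finite time and stays there.

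From then on $\chi=1$, so $u\to0$ and $y\to0$. The sign of $v$ never changes, because $\{v=0\}$ is invariant. As $a>1$, every nonzero $v$ converges to $\mathrm{sign}(v)\,v_*$, where $v_*$ is the unique positive solution of $v=a\tanh(av)$. ∎

## Appendix D. Proof of Theorem 5

Apply Lemma 8 with $t=1$ and $\delta'=\delta/T$, so that $q'=q+\log T$. The threshold in that lemma is at most $8\sigma(q')<\Delta$. Therefore $\mathbb P(s_{\theta_1}\ne s_{\theta_0})\le9\delta/T$.

Stationarity and a union bound over the $T$ unit intervals give $\mathbb P(s_{\theta_T}\ne s_{\theta_0})\le9\delta$. Lemma 11 with $\rho=0$ now bounds the error by $C\sigma(q)\le\Delta/5$, with the stated probability.

Two such estimates are within $2\Delta/5$ of each other if their signals agree. Otherwise they are at least $3\Delta/5$ apart. ∎

## Appendix E. Proofs of Theorems 6 and 7

Call the index $i$ *good* if $\|\widehat s_i-s_{\theta_i}\|\le R$. The indices are good independently, each with probability at least $1-\beta\ge1-w/8$.

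Let $\mathcal N$ be a maximal subset of $S$ with mutual distances greater than $2R$. The closed $R$-balls around its points are disjoint, so (D) gives $|\mathcal N|\le1/w$. By Chernoff's bounds, the following two statements hold with probability at least $1-(2/w)e^{-nw/24}$:

- Fewer than $nw/4$ indices are not good.
- Each of these balls contains at least $nw/2$ of the signals $s_{\theta_i}$.

We work on this event. Every point of $S$ is within $2R$ of $\mathcal N$, which has two consequences.

(i) For each $s\in S$, more than $nw/4$ good indices have their signal within $3R$ of $s$, and hence their estimate within $4R$ of $s$. In particular, every good point is a core point.

(ii) Every core point has a good neighbor.

**Theorem 7.** By (i), every point of $S$ is within $4R$ of $\widehat S$. By (ii), every point of $\widehat S$ is within $10R$ of $S$. ∎

**Theorem 6.** Take two good indices whose signals lie in the same cluster, and join the signals by a chain as in (E). By (i), we can choose a good estimate within $4R$ of each point of the chain, using the two given estimates at its ends. Consecutive choices are within $9R$ of each other. So all good points of one cluster lie in one component.

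Conversely, take two core points that are equal or are neighbors, and a good neighbor of each. The signals of these good neighbors are within $3\cdot9R+2R=29R$ of each other. By (E), they belong to the same cluster. So no component contains good points from two clusters.

Each cluster contains the signal of a good point, by (i) and (E). Each component contains a good point, by (i) and (ii). The components therefore correspond one-to-one to the clusters, and all good points are correctly labeled. The expected fraction of indices that are not good is at most $\beta$ by Theorem 2. ∎
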